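# Schwarz algorithms for time-harmonic elastic waves on two half spaces: the exact overlap threshold and how to remove it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze overlapping Schwarz methods for the time-harmonic Navier equations in a homogeneous isotropic medium, decomposed into two half spaces of $\mathbb R^d$, $d\ge2$. For zeroth order absorbing transmission conditions, Brunet, Dolean and Gander found that for $d=2$ and $\lambda>0$ an overlap proportional to the wavelength is needed. We show that this restriction disappears if the traction is replaced by the pseudo-traction $\mu\partial_n\mathbf u+(\lambda+\mu)(\nabla\cdot\mathbf u)\mathbf n$. All Fourier modes except the two cut-off modes then converge, for every positive overlap, every frequency and all Lamé constants with $\mu>0$, $\lambda+\mu>0$. More generally, we determine the necessary and sufficient overlap for a one parameter family of conditions containing both tractions. We also prove convergence in Sobolev norms on slabs from this threshold on, and, strictly above it, the sharp rate $1/n$ for data with bounded Fourier transform. If the threshold vanishes and the frequency is damped, no exceptional modes remain.

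**Key words.** Domain decomposition, optimized Schwarz methods, Navier equations, pseudo-traction, overlap.

**AMS subject classifications.** 65N55, 65N12, 74J05

## 1. Introduction

The convergence of Schwarz methods for wave problems depends on the data exchanged between subdomains. Després [5] introduced impedance conditions for the Helmholtz equation, and optimized variants followed, for instance by Gander and Zhang [9] and, for Maxwell's equations, by Dolean, Gander and Gerardo-Giorda [6]. For more recent analyses with many subdomains, see Gong et al. [10] and Cen et al. [4]. For the Helmholtz equation on two half spaces, the impedance condition damps the propagative modes, and any positive overlap damps the evanescent ones.

Elastic waves behave differently. Brunet, Dolean and Gander showed that the classical Schwarz method can diverge [2], and they studied in [3] the zeroth order Taylor transmission conditions, which are the absorbing conditions of Lysmer and Kuhlemeyer [12]; see also the thesis [1]. Their main result [3, Theorem 3.5] concerns $d=2$ and $\lambda>0$. It states that all modes except $k=\omega/C_p$ and $k=\omega/C_s$ converge if the overlap exceeds a value $\delta^*$ proportional to the wavelength. This value comes from an expansion of the convergence factor at $k=\omega/C_s$. The expansion does not control the evanescent modes away from that point, and the modes below it are analyzed only for zero or small overlap. Other work on elastic waves, such as that of Mattesi, Darbas and Geuzaine [13] and Domínguez and Turc [7], uses approximate Dirichlet-to-Neumann maps without overlap. We know of no later improvement of the theorem in [3].

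Our goal is to remove the lower bound on the overlap. We keep the two half space setting and the impedance of [3], and vary the traction within the generalized tractions of elastic potential theory [11]. For this family we find exactly which overlaps give convergence, in every dimension and whenever $\mu>0$ and $\lambda+\mu>0$ (Theorem 3.6). For the pseudo-traction, every positive overlap does (Theorem 3.4). For the physical traction, the value predicted by the local expansion in [3] is the exact global threshold, and the threshold vanishes precisely when $\lambda\le0$.

In Section 2 we define the algorithm and compute its convergence factor. Section 3 treats the modes below the shear cut-off, then the evanescent modes, and finally the threshold. In Section 4 we prove convergence in norm and consider damping.

## 2. A family of Schwarz algorithms for the Navier equations

We consider
$$-\mu\Delta\mathbf u-(\lambda+\mu)\nabla(\nabla\cdot\mathbf u)-\omega^2\rho\,\mathbf u=\mathbf f\quad\text{in }\mathbb R^d. \tag{2.1}$$
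Throughout, $d\ge2$ and the constants satisfy $\mu>0$, $\lambda+\mu>0$, $\rho>0$. We take $\omega>0$, except in Theorem 4.3. The wave speeds are $C_p=\sqrt{(\lambda+2\mu)/\rho}$ and $C_s=\sqrt{\mu/\rho}$.

For a constant unit normal $\mathbf n$ and a parameter $m\in[0,2]$, set
$$\mathcal T^m_{\mathbf n}\mathbf u=\mu\partial_n\mathbf u+(\lambda+\mu)(\nabla\cdot\mathbf u)\mathbf n+(m-1)\mu\big(\nabla(\mathbf u\cdot\mathbf n)-(\nabla\cdot\mathbf u)\mathbf n\big),$$
$$\mathcal B_{\mathbf n}=\mathcal T^m_{\mathbf n}+i\omega\rho\big(C_p\,\mathbf n\mathbf n^T+C_s(I-\mathbf n\mathbf n^T)\big).$$
Let $\Omega_1=\{x<\delta\}$ and $\Omega_2=\{x>0\}$, where $x$ is the first coordinate and $\delta>0$. The iterate $\mathbf u_j^n$ is the outgoing solution of (2.1) in $\Omega_j$ with
$$\mathcal B_{\mathbf e_1}\mathbf u_1^n=\mathcal B_{\mathbf e_1}\mathbf u_2^{n-1}\ \text{ at }x=\delta,\qquad \mathcal B_{-\mathbf e_1}\mathbf u_2^n=\mathcal B_{-\mathbf e_1}\mathbf u_1^{n-1}\ \text{ at }x=0. \tag{2.2}$$

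The choice $m=2$ gives the physical traction and the algorithm of [3]. The choice $m=1$ gives the pseudo-traction, the natural boundary operator of the form $\int\mu\nabla\mathbf u:\nabla\mathbf v+(\lambda+\mu)(\nabla\cdot\mathbf u)(\nabla\cdot\mathbf v)$. It therefore needs no additional interface terms or unknowns.

We measure lengths in units of $C_s/\omega$, so that we may assume $\omega=\rho=\mu=1$, and put
$$c=C_p/C_s>1,\qquad\kappa=1/c,\qquad b_0=\sqrt{1-\kappa^2}.$$
We take a Fourier transform along the interface, with variable $\xi$ and $k=|\xi|$. The cut-offs are now $k=\kappa$ and $k=1$. Let
$$a=\sqrt{k^2-1},\qquad b=\sqrt{k^2-\kappa^2},\qquad E_a=e^{-a\delta},\qquad E_b=e^{-b\delta}.$$
Below the respective cut-offs we write $a=ia'$ and $b=ib'$ with $a',b'>0$.

Choose an orthonormal frame with $\xi=k\mathbf e_2$. Outgoing means, as in [3], that the transformed error in $\Omega_2$ is a combination of
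$$(-b\mathbf e_1+ik\mathbf e_2)e^{-bx},\qquad(k\mathbf e_1-ia\mathbf e_2)e^{-ax},\qquad\mathbf e_je^{-ax}\quad(3\le j\le d), \tag{2.3}$$
with amplitude vector $v_2^n$. The error in $\Omega_1$ is $J\mathbf w(\delta-x)$, where $J=\operatorname{diag}(1,-1,\dots,-1)$ and $\mathbf w$ is such a combination, with amplitude vector $v_1^n$. We abbreviate
$$q=mk^2-1,\qquad N=c+m^2k^2,\qquad Z=q^2+ck^2,\qquad W=k(c+mq),$$
$$P=Z+Nab,\qquad Q=cb-a,\qquad D=Nab-Z+i(a+cb).$$
Expanding gives
$$W=k(N-m),\qquad NZ=W^2+c. \tag{2.4}$$

**Lemma 2.1 (Convergence factor).** *The subdomain problems are uniquely solvable for each mode, and $\inf_k|D|>0$. For $n\ge2$ we have $v_1^n=Gv_2^{n-1}$ and $v_2^n=Gv_1^{n-1}$. The matrix $G$ consists of $d-2$ scalar blocks $z_0=\frac{a-i}{a+i}E_a$ and one $2\times2$ block, whose eigenvalues are the roots of*
$$\begin{aligned}F(z)={}&Nab(z+E_a)(z-E_b)-Z(z-E_a)(z+E_b)\\&+ia(z+E_a)(z+E_b)+icb(z-E_a)(z-E_b).\end{aligned} \tag{2.5}$$

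*Proof.* In our units,
$$\mathcal T^m_{\mathbf e_1}\mathbf u=\big(c^2\nabla\cdot\mathbf u-imku_2,\ \partial_xu_2+i(m-1)ku_1,\ \partial_xu_3,\dots,\partial_xu_d\big).$$
Apply $\mathcal B_{\pm\mathbf e_1}$ at $x=0$ to the first two waves in (2.3), and divide the second row by $i$. This gives
$$M_\pm=\pm\begin{pmatrix}q&-mka\\-mkb&q\end{pmatrix}+i\begin{pmatrix}-cb&ck\\k&-a\end{pmatrix}.$$
The remaining waves give the scalars $i\mp a$. By reflection symmetry, (2.2) yields $z_0$ and the block $M_-^{-1}\operatorname{diag}(1,-1)M_+\operatorname{diag}(E_b,E_a)$.

Expanding $-\det\big(zM_--\operatorname{diag}(1,-1)M_+\operatorname{diag}(E_b,E_a)\big)$ gives (2.5), whose leading coefficient is $D=-\det M_-$. Finally, $\operatorname{Re}D\le-Z<0$ for $k\le1$, and $\operatorname{Im}D\ge cb_0$ for $k\ge1$. ∎

The convergence factor $\rho_m(k,\delta)$ is the spectral radius of $G$. Since $|z_0|<1$ for $k\ne1$, and $|z_0|=1$ for $k=1$, it remains to locate the roots of $F$.

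## 3. Convergence analysis

### 3.1. Modes below the shear cut-off

**Theorem 3.1 (Convergence below the shear cut-off).** *For all $m\in[0,2]$ and $\delta>0$, we have $\rho_m<1$ for $k\in[0,1)\setminus\{\kappa\}$. For $k\in\{\kappa,1\}$, we have $\rho_m=1$, and one root of $F$ lies in the open unit disk.*

*Proof.* We treat the cut-offs and the two intervals separately.

If $k=\kappa$, the roots are $-1$ and $E_a(Z-a')/(Z+a')$. If $k=1$, they are $1$ and $E_b(icb+Z)/(icb-Z)$.

If $k<\kappa$, then $-F=X_1(z+E_b)+X_2(z-E_b)$, where
$$X_1=Z(z-E_a)+a'(z+E_a),\qquad X_2=b'\big(c(z-E_a)+Na'(z+E_a)\big).$$
Suppose $F(z)=0$ with $|z|\ge1$. Since $\operatorname{Re}\big((z+E_a)\overline{(z-E_a)}\big)=|z|^2-1\ge0$, we have $\operatorname{Re}(X_1\overline{X_2})>0$. Multiplying the equation by $\overline{X_2(z+E_b)}$ gives
$$\operatorname{Re}(X_1\overline{X_2})|z+E_b|^2+|X_2|^2(|z|^2-1)=0.$$
Thus $z=-E_b$. But then $F(z)=2E_bX_2\ne0$, a contradiction.

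Now let $\kappa<k<1$. As $\delta\to\infty$, the moduli of the roots tend to $0$ and
$$\frac{|P-iQ|}{|D|}=\frac{|Z-a'+ib(Na'-c)|}{|Z+a'-ib(Na'+c)|}<1.$$
By continuity in $\delta$, it suffices to exclude roots on the unit circle for all $\delta>0$. Suppose that $z=e^{-2i\chi}$, $\chi\in(-\pi/2,\pi/2]$, is a root, and put $\tau=\delta/2$.

*Step 1: the phase.* Define
$$B=b\frac{z-E_b}{z+E_b}=b\,\frac{\sinh2b\tau-i\sin2\chi}{\cosh2b\tau+\cos2\chi},\qquad A=a\frac{z+E_a}{z-E_a}=a'\cot(a'\tau-\chi).$$
The real number $A$ is finite, because $z=E_a$ would force $NB+i=0$, whereas $\operatorname{Re}B>0$. The equation $F(z)=0$ becomes
$$B=\frac{Z-iA}{NA+ic}=\frac{W^2A-i(cZ+NA^2)}{N^2A^2+c^2}. \tag{3.1}$$
Hence $W\neq0$, $A>0$ and $-\operatorname{Im}B\ge1/N$. It follows that $\chi\in(0,\pi/2)$ and $b\tan\chi\ge1/N$. Write $A=a'\cot\varphi$ with $\varphi\in(0,\pi/2)$, and let $R=\sqrt{1+b^2N^2}$. Since $a'\tau-\chi>-\pi/2$ is congruent to $\varphi$ modulo $\pi$, we obtain
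$$\sin\chi\ge1/R,\qquad\chi+\varphi\le a'\tau. \tag{3.2}$$

*Step 2: the modulus.* From $|b+B|/|b-B|=e^{2b\tau}$ and (3.1),
$$2b\coth2b\tau=\frac{b^2+|B|^2}{\operatorname{Re}B}=\frac{R^2A^2+Z^2+c^2b^2}{W^2A}.$$
By (2.4),
$$R^2(Z^2+c^2b^2)=(Z+cNb^2)^2+b^2W^4,\qquad N(Z+cNb^2)=W^2+cR^2.$$
Set $Y=R^2/W^2$, $\ell=(1+cY)^2/N^2$ and $U=b\coth b\tau$. The modulus equation then reads $U+b^2/U=YA+(\ell+b^2)/(YA)$, that is,
$$(U-YA)(YA-b^2/U)=\ell.$$
The sum of the two factors is $2b/\sinh2b\tau\in(0,1/\tau)$, so both lie in $(0,1/\tau)$. Thus $4\ell<1/\tau^2$ and $U-YA>\ell\tau$. Since $U\le1/\tau+b^2\tau/3$, we get
$$\tau<\frac{N}{2(1+cY)},\qquad YA<\frac1\tau-\Big(\ell-\frac{b^2}3\Big)\tau. \tag{3.3}$$

*Step 3: two algebraic bounds.* We have
$$R^2-W^2=mk^2\big[2c-m-2m\kappa+m^2k^2(2-m\kappa^2)\big].$$
If $m\le c^2$, the bracket is at least its value at $k=\kappa$, which is $(1-m\kappa^2)(2c-m+m^2\kappa^2)\ge0$. Therefore
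$$Y<1\quad\Longrightarrow\quad c^2<m\le2. \tag{3.4}$$
Next, $N\le c+4k^2$ and $|W|\le k(c+2k^2)$, so
$$\Psi:=\frac{W^2}3+\frac{a'^2N^2}2\le c^2\Big(\frac12-\frac{k^2}6\Big)+c\Big(4k^2-\frac{8k^4}3\Big)+8k^4-\frac{20k^6}3\le\frac{c^2}2+\frac{3c}2+\frac74.$$
If $Y\ge1$, then $(1+cY)^2/Y\ge(1+c)^2\ge\Psi$. If $Y<1$, then $1<c<\sqrt2$, and $(1+cY)^2/Y\ge4c\ge\Psi$. Since $YW^2>b^2N^2$, both cases give
$$\ell\ge b^2/3+Ya'^2/2. \tag{3.5}$$

*Step 4: the contradiction.* By (3.3) and (3.5), $A<1/(Y\tau)-a'^2\tau/2$. On the other hand, $\varphi\cot\varphi\ge1-\varphi^2/2$ and $\varphi<a'\tau$ give $A>a'/\varphi-a'^2\tau/2$. Hence $\varphi>Ya'\tau$, and (3.2) yields $0<\chi<(1-Y)a'\tau$.

So $Y<1$. By (3.4), $c<\sqrt2$, $q>0$ and $W>0$. Combining (3.2) and (3.3), we find
$$2<a'NW\,\frac{\sqrt Y(1-Y)}{1+Y}\le\frac{a'NW}3.$$
The last inequality follows from $1+s^2-3s(1-s^2)=(s-\frac12)^2(3s+4)+\frac s4$ with $s=\sqrt Y$. However, $N\le4k^2+\frac32$ and $W\le k(4k^2-\frac12)$, so that
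$$a'NW\le\sqrt{1-k^2}\,(16k^5+4k^3)\le16\cdot0.26+4\cdot0.33<6.$$
Here the two terms are maximal at $k^2=5/6$ and $k^2=3/4$. This contradiction ends the proof. ∎

### 3.2. Evanescent modes and convergence for every overlap

For $k>1$ we have $b>a>0$ and $b^2-a^2=b_0^2$. We introduce
$$t=\frac{b_0\delta}2,\qquad\vartheta=\frac{a+b}{b_0}>1,\qquad s=\frac{(a+b)\delta}2=\vartheta t,\qquad h=\frac{(b-a)\delta}2=\frac t\vartheta.$$
Define entire functions by $f_1(t^2)=\sinh^2t/t^2$ and $f_2(t^2)=\cosh^2t$, and let
$$L_j=\frac{1-f_j(h^2)/f_j(s^2)}{1-h^2/s^2}>0,\qquad H=\vartheta^{-4}P^2L_1+Q^2L_2>0,$$
$$\gamma=(a+b)W-P,\qquad\Delta=(a+b)^2W^2-P^2=\gamma(2P+\gamma).$$
Since $P,W>0$ for $k\ge1$, the quantities $\Delta$ and $\gamma$ have the same sign. Neither depends on $\delta$.

**Theorem 3.2 (Exact criterion for evanescent modes).** *Let $k>1$ and $\delta>0$. Then $\rho_m<1$ if and only if $H>\Delta$, and $\rho_m>1$ if and only if $H<\Delta$. Moreover, $H$ is increasing in $\delta$.*

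*Proof.* We have
$$F(z)=Dz^2+2e^{-s}(P\sinh h-iQ\cosh h)z-\overline De^{-2s}.$$
The substitution $z=e^{\zeta-s}\,\overline D/|D|$ turns $F(z)=0$ into
$$\sinh\zeta=-(P\sinh h-iQ\cosh h)/|D|.$$
The two roots correspond to $\zeta$ and $i\pi-\zeta$, so their larger modulus is $e^{|\operatorname{Re}\zeta|-s}$. The function $\sinh$ maps the lines $|\operatorname{Re}\zeta|=s$ onto ellipses with semiaxes $\sinh s$ and $\cosh s$, which are nested as $s$ grows. Hence $1-\rho_m$ has the sign of
$$|D|^2-P^2\frac{\sinh^2h}{\sinh^2s}-Q^2\frac{\cosh^2h}{\cosh^2s}.$$
Both quotients decrease with $\delta$, since $h/s<1$ is fixed. By (2.4), $|D|^2=P^2+Q^2-4abW^2$. Dividing the displayed expression by $1-\vartheta^{-4}=4ab/(a+b)^2$ gives $H-\Delta$. ∎

An index $0$ on $P,Q,W,\gamma,\Delta$ denotes the value at $k=1$. With $\beta=m-1$,
$$P_0=c+\beta^2,\qquad Q_0=cb_0,\qquad W_0=c+m\beta,\qquad\gamma_0=b_0W_0-P_0. \tag{3.6}$$
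We also use
$$\sigma=a/k,\qquad r=b/k,\qquad y=a/b,\qquad\psi=(r-\kappa\sigma)/b_0.$$
These satisfy $0\le\sigma\le y<1$, $b_0\le r<1$, $0<\psi\le1$ and
$$k^{-2}=1-\sigma^2,\qquad r^2=b_0^2+\kappa^2\sigma^2,\qquad\psi^2=\frac{c-y}{c+y},\qquad Q=k\psi Q_0.$$

**Lemma 3.3 (Comparison with the cut-off).** *Suppose that $\gamma>0$ at some $k\ge1$. Then $m>1$, $c>\sqrt2$ and $\gamma_0>0$. At this $k$, the number $\Gamma=(k-a)^2\gamma_0/\gamma$ satisfies $\Gamma\ge1$, and $\Gamma\ge1/\psi$ if $c\le2$.*

*Proof.* Expanding shows that $-\gamma=(q-mka)(q-mkb)+c(k-a)(k-b)$, or equivalently
$$\gamma=\Big(\frac m{1+\sigma}-1\Big)\Big(1-\frac{m\kappa^2}{1+r}\Big)-\frac{\kappa(1-\sigma)}{1+r}.$$
The two parentheses cannot both be negative, since $r>\sigma$ and $\kappa<1$. So both are positive, and $\beta>\sigma\ge0$.

Let $C=\kappa+m\beta\kappa^2-\beta$. Using $\beta-\sigma\le\beta(1-\sigma)$, $\kappa\sigma\ge\beta\kappa\sigma$ and $(1-\sigma)/(1+\sigma)=(k-a)^2$, we obtain
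$$\gamma\le(k-a)^2\,\frac{\beta b_0\psi-C}{1+r},\qquad\gamma_0=\frac{\beta b_0-C}{1+b_0}. \tag{3.7}$$
Hence $\gamma_0>0$ and $\Gamma\ge1$. If $c\le2$, then $C\ge(1-\beta)(2-\beta)/4\ge0$, and (3.7) gives $\Gamma\ge1/\psi$.

Finally, $c\le\sqrt2$ would imply $b_0\le\kappa$ and $\kappa^2\ge\frac12$. Then $\beta b_0-C\le(1-\beta)(\beta/2-\kappa)\le0$, which contradicts $\gamma_0>0$. ∎

**Theorem 3.4 (Convergence for every overlap).** *If $\gamma_0\le0$, then $\rho_m(k,\delta)<1$ for every $\delta>0$ and every $k$ other than the two cut-offs. The condition $\gamma_0\le0$ does not depend on $\omega$ or $d$. It holds:*

1. *for all $\mu>0$, $\lambda+\mu>0$ if $0\le m\le1$, in particular for the pseudo-traction;*
2. *for all $m\in[0,2]$ if $-\mu<\lambda\le0$.*

*For $m=2$ it fails whenever $\lambda>0$.*

*Proof.* If $\gamma_0\le0$, Lemma 3.3 gives $\Delta\le0<H$ for all $k>1$, and Theorems 3.1 and 3.2 apply. Statements 1 and 2 follow from Lemma 3.3 at $k=1$, since $\lambda>0$ is equivalent to $c>\sqrt2$. For $m=2$, (3.7) gives $(1+b_0)\gamma_0=(b_0-\kappa)(1+b_0+\kappa)$, which is positive for $c>\sqrt2$. ∎

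Some overlap is necessary: for $\delta=0$ and $k>1$, the product of the roots of $F$ has modulus one.

### 3.3. The exact threshold

If $\gamma_0\le0$, we set $\delta_m^*=0$. Otherwise, let $t^*$ be the unique positive root of
$$P_0^2\,t\coth t+Q_0^2\,t\tanh t=b_0^2W_0^2, \tag{3.8}$$
whose left side increases from $P_0^2$ to infinity. In the original units, we then define
$$\delta_m^*=\frac{2t^*\,C_pC_s}{\omega\sqrt{C_p^2-C_s^2}}.$$
In scaled units this is $2t^*/b_0$.

As $k\downarrow1$, the quantities $L_j$ tend to $\nu_j=t^2f_j'(t^2)/f_j(t^2)$, namely
$$\nu_1=t\coth t-1,\qquad\nu_2=t\tanh t.$$
Thus (3.8) says that $P_0^2\nu_1+Q_0^2\nu_2=\Delta_0$, which is the equation $H=\Delta$ at the cut-off. To control all other modes, we need a lower bound for $L_j$ that is exact at $k=1$.

**Lemma 3.5.** *If $\nu_j\le1$, then $L_j\ge\nu_j\vartheta^2/\big(1+\nu_j(\vartheta^2-1)\big)$.*

*Proof.* Write $f=f_j$ and $\nu=\nu_j$, and let $\phi_l\ge0$ be the Taylor coefficients of $f$. Put $u=s^2$ and $v=h^2$, so that $uv=t^4$. The arithmetic-geometric mean inequality gives $d_l:=(u^l-v^l)/(u-v)\ge lt^{2l-2}$. Therefore
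$$\frac{f(u)-f(v)}{u-v}\ge f'(t^2),\qquad\frac{uf(v)-vf(u)}{u-v}=\phi_0-t^4\sum_{l\ge2}\phi_ld_{l-1}\le(1-\nu)f(t^2).$$
Since $1-\nu\ge0$, we conclude that
$$\frac1{L_j}-1=\frac{uf(v)-vf(u)}{u\,(f(u)-f(v))}\le\frac{1-\nu}{\nu\vartheta^2},$$
which is the claim. ∎

**Theorem 3.6 (Necessary and sufficient overlap).** *Let $d\ge2$, $\mu>0$, $\lambda+\mu>0$, $\omega>0$, $m\in[0,2]$ and $\delta>0$. The algorithm (2.2) has convergence factor less than one for all $k\notin\{\omega/C_p,\omega/C_s\}$ if and only if*
$$\delta\ge\delta_m^*.$$
*If $\delta<\delta_m^*$, the convergence factor exceeds one on an open interval with left endpoint $\omega/C_s$.*

*Proof.* By Theorems 3.1 and 3.4, we need only consider $k>1$ and $\gamma_0>0$. Then $0<\beta\le1$ and $c>\sqrt2$.

If $\delta<\delta_m^*$, then $H-\Delta$ has a negative limit as $k\downarrow1$, and Theorem 3.2 gives divergence. For the converse, monotonicity in $\delta$ allows us to take $t=t^*$. We fix $k>1$ and show that $H>\Delta$. This is clear if $\gamma\le0$, so we assume $\gamma>0$.

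*Step 1: bounds on $\nu_1$ and $\nu_2$.* We have $P_0\le c+1$ and $W_0/P_0=1+\beta/(c+\beta^2)\le(c+2)/(c+1)$. Dividing (3.8) by $P_0^2$ therefore gives
$$(c+1)\nu_1+(c-1)\nu_2\le2-4/c^2.$$
For $t\ge0.77$ we would have $\nu_1>0.19$ and $\nu_2>0.498$, hence $0.688c+4/c^2<2.308$. This is impossible, because $0.688c+4/c^2\ge3(0.688)^{2/3}>2.33$. So $t<0.77$, which implies $\nu_1<\frac14$ and $\nu_2<\frac12$.

Since $\vartheta^2=(1+y)/(1-y)$, Lemma 3.5 gives
$$L_1\ge\nu_1\frac{1+y}{1-y/2},\qquad L_2\ge\nu_2(1+y). \tag{3.9}$$
We also have $\nu_2\le3\nu_1$. Indeed, this is equivalent to $3\sinh2t\le2t(2+\cosh2t)$, which holds for each Taylor coefficient. As $Q_0<P_0$, the weight $w=P_0^2\nu_1/\Delta_0$ lies in $[\frac14,1)$.

*Step 2: reduction to algebraic inequalities.* Let $p=P/P_0$. From $\gamma\le\gamma_0$ and $W\ge kW_0$ we get
$$\frac P{(a+b)W}=1-\frac\gamma{(a+b)W}\ge\frac{P_0}{b_0W_0},$$
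so $p\ge k\vartheta\ge1$. Consequently
$$\Delta=\gamma(2P+\gamma)\le(k-a)^2p\,\Delta_0/\Gamma.$$
Together with (3.9), this gives $H/\Delta\ge wg_1+(1-w)g_2$, where
$$g_1=\frac{\Gamma\Lambda p}{\vartheta^2(1-y/2)},\qquad g_2=\frac{\Gamma\Lambda\vartheta^2k^2\psi^2}p,\qquad\Lambda=\frac{(k+a)^2(1+y)}{\vartheta^2}=\frac{b_0^2(1+\sigma)^2}{r(r+\sigma)}.$$
Since $b_0^2>\frac12>\kappa^2$, we have $r^2\le b_0^2(1+\sigma^2)$ and $r\sigma\le2b_0^2\sigma$, so $\Lambda\ge1$. Using $p\ge k\vartheta$ and $\vartheta=kr(1+y)/b_0$, we obtain
$$g_1\ge\frac{\Gamma\Lambda b_0}{r(1+y)(1-y/2)},\qquad g_2=\Gamma\psi^2(1+y)\,\frac{(c+\beta^2)(1+\sigma)^2}{\widehat P}, \tag{3.10}$$
where
$$\widehat P=P/k^4=(\beta+\sigma^2)^2+m^2\sigma r+c(1-\sigma^2)(1+\sigma r).$$

*Step 3: $g_1>1$.* If $c\le2$, then $\Gamma b_0/r\ge b_0/(r\psi)=1+\kappa y\ge1+y/2$, which exceeds $(1+y)(1-y/2)$.

If $c\ge2$, then $(r/b_0)^2\le1+\sigma^2/3$ and $b_0\ge\sqrt3/2$. Since $(1+y)^2(1-y/2)\le1+3y/2$ and $ry=\sigma$,
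$$\Big(\frac r{b_0}\Big)^3(1+y)^2\Big(1-\frac y2\Big)\le1+\frac59\sigma^2+\sqrt3\,\sigma\Big(1+\frac{\sigma^2}3\Big)<(1+\sigma)^2.$$
In both cases (3.10) gives $g_1>1$. Hence $H>\Delta$ whenever $g_2\ge1$.

*Step 4: the case $c\ge2$.* Here $y^2\le4\sigma^2/(3+\sigma^2)$, and therefore
$$\psi^2(1+y)\ge1-\frac{y^2}{2+y}\ge1-\frac{4\sigma^2}{(3+\sigma^2)(2+\sigma)}\ge1-\frac{\sigma^2(3-\sigma)}{3(1+\sigma)}=:j.$$
The last inequality is equivalent to $(1-\sigma)(6-3\sigma+\sigma^3)\ge0$. Since $r\le1$, we have $g_2\ge1$ as soon as
$$\Phi(c,\beta):=(c+\beta^2)j-c(1-\sigma)-\frac{(\beta+\sigma^2)^2+(1+\beta)^2\sigma}{(1+\sigma)^2}\ge0.$$
For fixed $\sigma$,
$$\partial_c\Phi=j-1+\sigma\ge0,\qquad\partial_\beta\Phi=2\beta j-2\,\frac{\beta+\sigma}{1+\sigma}\le0.$$
Thus $\Phi(c,\beta)\ge\Phi(2,1)$, and expanding shows that $\Phi(2,1)=0$.

*Step 5: the case $c\le2$, $y\le\frac12$.* Now $\Gamma\psi^2(1+y)\ge\psi(1+y)\ge1$, because $(2+y)(c-y)\ge2$. With $r\le b_0+\sigma^2/2$, $\sigma\le\frac12$ and $m^2+c\le6$, we get
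$$\widehat P\le c+\beta^2+(m^2+c)b_0\,\sigma+\Big(\frac74+2\beta-c\Big)\sigma^2.$$
The coefficient of $\sigma$ is at most $2(c+\beta^2)$, since $m^2\le2+2\beta^2$ and $b_0\le c/2\le1$. The coefficient of $\sigma^2$ is at most $c+\beta^2$, since $2\beta\le1+\beta^2$ and $2c>\frac{11}4$. So $\widehat P\le(c+\beta^2)(1+\sigma)^2$, and $g_2\ge1$.

*Step 6: the case $c\le2$, $y>\frac12$.* Here
$$g_1g_2=\frac{(\Gamma\psi\Lambda k)^2}{1-y/2}>\frac43.$$
If $g_2<1$, then $g_1>g_2$ and $w\ge\frac14$ give
$$wg_1+(1-w)g_2\ge\tfrac14(g_1+3g_2)\ge\tfrac12\sqrt{3g_1g_2}>1.$$
Thus $H>\Delta$ in all cases. ∎

For $m=2$ and $\alpha=2t^*$, equation (3.8) reads
$$\alpha C_p^2(C_p\cosh\alpha+C_s)=(C_p^3+3C_p^2C_s-4C_s^3)\sinh\alpha.$$
This is the condition $f(\delta)=0$ in the proof of [3, Theorem 3.5]. The statement in the arXiv version has an additional factor $\alpha-1$ in front of $3C_p^2C_s-4C_s^3$. This appears to be a misprint, since that equation has no positive root for $C_p=2C_s$.

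In the example $C_p=1$, $C_s=\frac12$, $\omega=1$ of [3], equation (3.8) becomes $3t\coth t+t\tanh t=4$. This gives $\delta_2^*\approx0.857$, consistent with the plots there, whereas $\delta_1^*=0$.

## 4. Convergence in norm and the effect of damping

Since $\sup_k\rho_m\ge1$ and $G$ need not be normal, convergence in norm requires a further argument. We first describe the behavior at the cut-offs.

**Lemma 4.1.** *If $\delta>\delta_m^*$, then near each $k_c\in\{\kappa,1\}$, the quantity $1-\rho_m$ lies between two positive multiples of $|k-k_c|^{1/2}$.*

*Proof.* Let $t=b_0\delta/2$. Near $k=1$, $F$ is analytic in $a$. The simple root $1$ continues as $\exp(-\varepsilon_sa+O(a^2))$, and (2.5) gives
$$\varepsilon_s=\delta-2\,\frac{W^2B+i(Z+cNB^2)}{Z^2+c^2B^2}\bigg|_{k=1},\qquad B=b_0\tanh t.$$
Near $k=\kappa$, the simple root $-1$ similarly continues as $-\exp(-\varepsilon_pb+O(b^2))$, with
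$$\varepsilon_p=\delta-2\,\frac{W^2A+i(cZ+NA^2)}{Z^2+A^2}\bigg|_{k=\kappa},\qquad A=-b_0\tan t\in\mathbb R\cup\{\infty\}.$$
Both imaginary parts are negative, which gives the claim to the left of the cut-offs. To the right, we need positive real parts.

The inequality $\operatorname{Re}\varepsilon_s>0$ says that the left side of (3.8) exceeds the right side. This holds for $\delta>\delta_m^*$.

The inequality $\operatorname{Re}\varepsilon_p>0$ is clear unless $0<A<\infty$. In that case $\delta>\pi/b_0$, and it suffices to show that $b_0W^2/Z\le3$. We have $W^2/Z=NW^2/(W^2+c)$ and $b_0N\le cb_0+2$. If $c\le\sqrt2$, then $cb_0\le1$ and the bound follows. If $c>\sqrt2$, then $|W|=|1+\kappa mq|\le1$, so $b_0W^2/Z\le(c+2)/(c+1)<3$.

The other root of $F$ stays away from the unit circle, and $1-|z_0|$ is of exact order $|a|$ near $k=1$. ∎

Let $g$ be the pair of errors in the right-hand sides of (2.2) for $n=1$. For an integer $l\ge0$ and $L>0$, let $\mathcal E_n$ be the $H^l$ norm of the pair of errors of the $n$-th iterates on the slabs $\Omega_j\cap\{|x|<L\}$. The constants below do not depend on $n$ or $k$.

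**Theorem 4.2 (Convergence in norm).** *Under the assumptions of Theorem 3.6:*

1. *If $\delta\ge\delta_m^*$ and $g\in H^s(\mathbb R^{d-1})$ for some real $s$, then $\mathcal E_n\to0$.*
2. *If $\delta>\delta_m^*$ and $\hat g$ is bounded, then $\mathcal E_n\le C/n$ for $n\ge2$. For some such $g$, also $\mathcal E_n\ge C'/n$ with $C'>0$.*
3. *If $\delta<\delta_m^*$, then $\mathcal E_n$ grows exponentially for some $g\in L^2$.*

*Proof.* By Lemma 2.1, $M_-^{-1}$ grows at most polynomially in $k$, and $\|G\|\le C(1+k)^Ce^{-k\delta}$.

Let $\delta\ge\delta_m^*$, and order the roots of $F$ so that $|z_2|\le|z_1|$. Theorems 3.1 and 3.6, continuity and the decay of $G$ give $\sup_k|z_2|<\theta$ for some $\theta<1$. The $2\times2$ block satisfies
$$G^n=z_2^nI+(G-z_2I)\sum_{j=0}^{n-1}z_1^jz_2^{n-1-j}.$$
Hence $\|G^n\|\le C\|G\|\max(\rho_m,\theta)^{n-1}$, and the same holds for the scalar blocks. Plancherel's theorem gives, for $n\ge2$,
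$$\mathcal E_n^2\le C\int_{\mathbb R^{d-1}}e^{-k\delta}\max(\rho_m,\theta)^{2n-4}\,|\hat g|^2\,d\xi.$$
Statement 1 follows by dominated convergence. The upper bound in 2 follows from Lemma 4.1 and $\int_0^\infty e^{-n\sqrt x}\,dx=2/n^2$.

For the lower bounds, let $v_1^1=v_2^1$ be a measurable choice of unit dominant eigenvector of $G$ for $1<k<2$, and zero otherwise. The corresponding $\hat g$ is bounded and has compact support. The waves (2.3) are linearly independent on $(0,L)$, uniformly for $1\le k\le2$, so
$$\mathcal E_n^2\ge C'\int_1^2\rho_m^{2n-2}\,dk.$$
Lemma 4.1 and Theorem 3.6 now give the remaining claims. ∎

When $\delta_m^*=0$, a single overlap works for all real frequencies. We can then use the maximum principle in $\omega$, a device familiar from waveform relaxation [8], to treat damped problems.

**Theorem 4.3 (Uniform convergence factor with damping).** *Assume $\gamma_0\le0$, for example $m=1$, and let $\delta>0$. Take $\operatorname{Im}\omega<0$ in both (2.1) and (2.2). Then the subdomain problems have unique decaying solutions in each mode, and $\sup_{k\ge0}\rho_m<1$.*

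*Proof.* We normalize only $\rho=\mu=1$. Let $\lambda_1=\sqrt{k^2-\omega^2}$ and $\lambda_2=\sqrt{k^2-\kappa^2\omega^2}$, with positive real parts. The formulas of Lemma 2.1 hold with $(k,a,b,\delta)$ replaced by $(k/\omega,\lambda_1/\omega,\lambda_2/\omega,\omega\delta)$.

We first check solvability. The scalar blocks are invertible because $\operatorname{Re}(\lambda_1+i\omega)>0$. A decaying mode in the plane of $\mathbf e_1,\mathbf e_2$ with zero boundary data satisfies
$$\mathfrak a_m(\mathbf u)-\omega^2\|\mathbf u\|^2+i\omega\big(c|u_1(0)|^2+|u_2(0)|^2\big)=0.$$
Here the norms are in $L^2(0,\infty)$, $\mathfrak a_m$ is affine in $m$, and
$$\mathfrak a_0=\|\operatorname{curl}\mathbf u\|^2+c^2\|\nabla\cdot\mathbf u\|^2,\qquad\mathfrak a_2=\tfrac12\|\nabla\mathbf u+\nabla\mathbf u^T\|^2+(c^2-2)\|\nabla\cdot\mathbf u\|^2.$$
Both forms are nonnegative for plane fields, since $c>1$. Multiplying the identity by $\overline{i\omega}$ and taking real parts gives $\mathbf u=0$. Thus $D\ne0$, and $G$ is holomorphic for $\operatorname{Im}\omega<0$.

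For $k=0$ we have $G=0$. Fix $k>0$. By Vesentini's theorem [14], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. The function $\log\rho_m$ has the following boundary behavior.

- On $\mathbb R\setminus\{0\}$ it is nonpositive, by Theorems 3.1 and 3.4 and the symmetry $\omega\mapsto-\bar\omega$.
- At infinity it tends to $-\infty$, since $k/\omega\to0$, $a\to i$ and $b\to i\kappa$ imply $G\to0$.
- Near $0$ it is at most $C\log(1/|\omega|)$, since $G$ is meromorphic there.

The maximum principle applied to $\log\rho_m-\epsilon\operatorname{Re}(i\omega)^{-1/2}$, followed by $\epsilon\downarrow0$, gives $\rho_m\le1$. The strong maximum principle then gives $\rho_m<1$.

Finally, for fixed $\omega$, $\rho_m$ is continuous in $k$. It tends to zero as $k\to\infty$, because $E_a,E_b$ decay exponentially and the other factors of $G$ are meromorphic at $k=\infty$. ∎

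## 5. Conclusions

For two half spaces in a homogeneous isotropic medium, we determined exactly which overlaps make the algorithms (2.2) converge. The need for an overlap proportional to the wavelength comes from the choice of traction: it arises for the physical traction when $\lambda>0$, and never for the pseudo-traction. All our results are at the continuous level. Discretized problems, heterogeneous media and decompositions into many subdomains are not covered.
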